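\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\LARGE In-Place Verification of Strong $K$-Step Opacity\\ for Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to verify strong $K$-step opacity ($K$-SSO) of a partially-observed nondeterministic automaton with $n$ states.
The concurrent-composition method stores exponentially many state estimates, and even a nondeterministic search of the composition, carried out directly, holds two estimates in $2n$ bits.
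We show that an estimate can be updated in place.
As a result, for fixed $K$ and a fixed event set, a violation of $K$-SSO can be detected nondeterministically with $n+o(n)$ bits.
We prove, without any complexity hypothesis, that $(1-\varepsilon)n$ bits do not suffice, even with two events and one secret state.
The same constructions characterize the running time: for $K$ in unary, the best exponential base for verifying $K$-SSO equals the best base for deterministically simulating arbitrary space-bounded nondeterministic machines.
For every $K$ and a fixed event set, we also obtain a deterministic algorithm with time $2^{\mathcal O(n)}$ and $2^{n-\Omega(\sqrt n)}$ bits of memory.
\end{abstract}

\section{Introduction}\label{sec1}

A system is opaque if an intruder, who knows its model and sees some of its events, can never be certain of a secret.
For discrete-event systems the secret is often a set of states, and the basic notions are current-state opacity~\cite{SH07} and $K$-step opacity~\cite{SH11}; see~\cite{LLH} for a survey.
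Falcone and Marchand~\cite{FM} observed that these notions may let the intruder learn that a secret state was visited recently, provided that the exact instant stays uncertain.
They introduced strong $K$-step opacity to exclude this, and Ma, Yin and Li~\cite{MYL} verified it with state recognizers.

Han, Zhang and Li~\cite{HZL} formulated a notion of strong $K$-step opacity ($K$-SSO) for nondeterministic automata, and it is the one studied here; the variants are compared in~\cite{HZL2}.
Their main theorem reduces $K$-SSO to reachability within $K$ observable steps in a concurrent composition.
For $n$ states, the resulting algorithm takes time $\mathcal O((|\Sigma_o||\Sigma_{uo}|+|\Sigma|)n^22^n)$.
Balun and Masopust~\cite{BM} obtained time $\mathcal O((n+m)2^n)$, where $m$ counts projected transitions, for standard $K$-step opacity and for the notion of~\cite{FM}.
Further methods appear in~\cite{WBLO,LHL}.
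All of these store a subset construction.
One can instead guess a path in the composition, keeping only the present estimate and its successor.
This takes about $2n$ bits, and we know of no earlier bound with a smaller leading constant.

Lower bounds have not matched these algorithms.
Simulations of space-bounded machines by automata go back to Meyer and Stockmeyer~\cite{MS}, and Wehar~\cite{We} derived unconditional space bounds for intersection problems in this way, but these arguments lose at least a constant factor.
For opacity, the closest result is due to Balun, Masopust and Osi\v{c}ka~\cite{BMO}.
They encode a formula with $\nu$ variables in a system with $2\nu+2$ states and a growing alphabet.
This excludes time $2^{n/(2+\varepsilon)}$ under the strong exponential time hypothesis, and they leave fixed alphabets open.
Refutations of the exponential time hypothesis, and hence of its strong form, have since been announced~\cite{OAI,Cl}.
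Our proofs use neither these hypotheses nor their refutations.

In this paper, we strengthen the verification theorem of~\cite{HZL} with respect to memory and determine how far it can be improved.
The contributions are the following.
\begin{itemize}
\item A state estimate can be replaced deterministically by its successor using $\mathcal O(n^{3/4}\log^2n)$ bits beyond the $n$ that hold it, given read-only access to the projected transitions (Theorem~\ref{th:inplace}).
For fixed $K$ and a fixed event set, violations of $K$-SSO are therefore detected in nondeterministic space $n+o(n)$ (Theorem~\ref{th:upper}).
\item For each fixed $K$, the leading constant $1$ is optimal, unconditionally and already for two events (Theorem~\ref{th:lower}).
\item For $K$ in unary, lowering the base $2$ in the running time is equivalent to lowering it for the simulation of all space-bounded nondeterministic machines (Theorem~\ref{th:time}).
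For machines whose input length is polynomially below the square of their memory, two events suffice for the reduction (Corollary~\ref{cor:two}).
\end{itemize}
We also apply a known reachability method to reduce the memory of single-exponential deterministic verification (Proposition~\ref{pr:det}).
We do not lower the deterministic running time of~\cite{HZL,BM}.

Section~\ref{sec2} fixes the notation and the machine model.
Section~\ref{sec3} gives the in-place structure, the verification algorithm and the lower bounds.
Section~\ref{sec4} lists what remains open.

\section{Preliminaries}\label{sec2}

A \emph{system} is a nondeterministic finite-state automaton (NFA) $G=(X,\Sigma,\delta,X_0)$ with $\delta:X\times\Sigma\to2^X$ and initial states $X_0\subseteq X$.
It \emph{generates} a word if the word labels a run from $X_0$, and it is \emph{universal} if it generates every word.
The events are split into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and the projection $P$ erases the latter.
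The states are split into secret states $X_S$ and non-secret states $X_{NS}$.
A run is \emph{non-secret} if all its states are.
We put $n=|X|$ and $r=|X_{NS}|$.
Logarithms are binary.

For $Y\subseteq X$ and $w\in\Sigma_o^*$, let $\Delta(Y,w)$ be the set of last states of the runs that start in $Y$ and have observation $w$.
For $Y\subseteq X_{NS}$, define $\tilde\Delta(Y,w)$ in the same way using non-secret runs only.
Both maps can be evaluated one event at a time.
The \emph{estimate} after observation $v$ is $E(v)=\Delta(X_0,v)$.

Since constant factors matter here, memory is counted in bits.
A \emph{machine} has a finite control, a read-only input tape, and one work tape whose cells hold one bit each, initially $0$.
Each tape has a fixed number of heads, which can detect its left end and one another.
A nondeterministic machine \emph{accepts $z$ within $S$ bits} if some accepting computation on $z$ stays in the first $S$ work cells.
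It \emph{uses $f$ bits} if it accepts each word $z$ of its language within $f(z)$ bits.

We use two classical facts.
Distances in a graph with $n$ vertices can be computed deterministically with $\mathcal O(\log^2n)$ bits~\cite{Sa}.
Nondeterministic linear space is closed under complement~\cite{Im,Sz}.

\section{Verification of strong $K$-step opacity}\label{sec3}

\subsection{Notion of strong $K$-step opacity}

\begin{definition}[\cite{HZL}]\label{de:sso}
Let $K\in\mathbb N\cup\{\infty\}$.
A system $G$ is \emph{$K$-SSO} if, for every run $x_0\xrightarrow{s}x_s\xrightarrow{t}x_t$ with $x_0\in X_0$, $x_s\in X_S$ and $|P(t)|\le K$, there is a run $x_0'\xrightarrow{s'}x_s'\xrightarrow{t'}x_t'$ with $x_0'\in X_0$, $P(s')=P(s)$ and $P(t')=P(t)$ whose part from $x_s'$ to $x_t'$ is non-secret.
\end{definition}

The value $K=\infty$ simply removes the bound on $|P(t)|$.
Writing $v=P(s)$ and $w=P(t)$, we see that $G$ fails to be $K$-SSO exactly when there are $v,w\in\Sigma_o^*$ with $|w|\le K$ and a state $x\in E(v)\cap X_S$ such that
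\begin{equation}\label{eq:crit}
\Delta(\{x\},w)\ne\emptyset,\qquad \tilde\Delta(E(v)\cap X_{NS},w)=\emptyset .
\end{equation}
This is the condition tested by the concurrent composition of~\cite{HZL,HZL2}, whose states are pairs $(x,Y)$ with $Y\subseteq X_{NS}$.
The difficulty in testing it with little memory is that every bit of the next set may depend on many bits of the present one.

\subsection{Structure of the in-place update}

Let $\Gamma$ be a bipartite graph whose sides $A$ (\emph{inputs}) and $B$ (\emph{outputs}) are copies of $\{1,\dots,n\}$, with $n\ge2$.
Write $\Gamma(W)$ for the set of neighbors of a vertex set $W$.

\begin{theorem}\label{th:inplace}
There is a deterministic procedure which, with read-only access to $\Gamma$, replaces the characteristic vector of any $Y\subseteq A$ by that of $\Gamma(Y)$.
It uses $n+\mathcal O(n^{3/4}\log^2n)$ bits, including those of the vector.
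\end{theorem}

Linear maps over a field can be computed in place by elementary operations; see~\cite{BGT}.
Unions cannot be undone, so we compress instead.
We delete vertices in rounds and keep a short record of each round.
When the remaining graph is simple enough, we exchange its input bits for its output bits, and then undo the rounds.

Fix $Y$ and put $Z=\Gamma(Y)$.
Call the vertices of $Y\cup(B\setminus Z)$ \emph{marked}.
No two marked vertices are adjacent.
Let $d=\lceil n^{1/4}\rceil$ and $\mu=d^2\lceil\log n\rceil$, let $\pi$ be the $2\mu$-th prime, and put
\[
h=2d\pi=\mathcal O(n^{3/4}\log^2n).
\]
Vertices not yet deleted are \emph{live}.
The live inputs and outputs after round $t$ form the sets $A_t$ and $B_t$.

\emph{Round $0$.}
This is the fingerprint method of Kleitman and Winston~\cite{KW}.
Start with an empty list $T$.
While some marked vertex has at least $d$ neighbors outside $\Gamma(T)$, append the first such vertex to $T$.
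Each addition enlarges $\Gamma(T)$ by at least $d$, so $|T|\le2n/d$.
Now delete $\Gamma(T)$, and delete every vertex with at least $d$ neighbors outside $\Gamma(T)$.
All deleted vertices are unmarked, and the live graph has maximum degree below $d$.
The record of this round is $T$.

\emph{Round $t\ge1$.}
Let $V$ be the larger live side, taking the inputs in case of a tie.
A live vertex is \emph{branching} if it has at least three live neighbors.
If $V$ has fewer than $h$ branching vertices, the rounds stop.
Otherwise, for a prime $p$, call $u\in V$ \emph{$p$-isolated} if no other vertex of $V$ that shares a live neighbor with $u$ is congruent to $u$ modulo $p$.

\begin{lemma}\label{le:batch}
If $V$ has at least $h$ branching vertices, then for some prime $p\le\pi$, some residue class modulo $p$ contains at least $d$ vertices of $V$ that are branching and $p$-isolated.
\end{lemma}

\begin{proof}
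A vertex $u$ shares a live neighbor with fewer than $d^2$ other vertices $u'$, and each difference $u-u'$ has at most $\log n$ prime divisors.
So $u$ is $p$-isolated for at least half of the first $2\mu$ primes.
Hence, for one such prime, at least $h/2$ branching vertices are $p$-isolated.
One residue class contains at least $h/(2p)\ge d$ of them.
\end{proof}

Take the first such prime and class, and let $U$ consist of the $d$ smallest branching $p$-isolated vertices in the class.
Their live neighborhoods are pairwise disjoint.
Let $j_t$ be the number of marked vertices in $U$.
Delete $U$ and all live neighbors of its marked vertices.

The record of the round has two parts.
Its \emph{header} gives the side, the prime, the residue and $j_t$, in $\mathcal O(\log n)$ bits.
Its \emph{payload} is the rank of the marked subset among the $j_t$-element subsets of $U$, in $\lceil\log\binom d{j_t}\rceil$ bits (enumerative coding~\cite{Co}).

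There are at most $2n/d$ such rounds, and two properties hold after each round $t\ge0$.
\begin{itemize}
\item[(P1)] The records up to round $t$ determine $A_t$, $B_t$, and which deleted vertices are marked.
Indeed, the deleted neighbors of marked vertices are unmarked.
\item[(P2)] A deleted marked vertex has no live neighbor.
Thus a live output belongs to $Z$ if and only if it has a live neighbor in $Y$.
\end{itemize}

The next lemma says that the payloads fit next to the bits of \emph{either} live side.

\begin{lemma}\label{le:slack}
Put $\Lambda_t=\sum_{i=1}^t\log\binom d{j_i}$.
Then $\Lambda_t+\max\{|A_t|,|B_t|\}\le n+d$ for every $t$.
\end{lemma}

\begin{proof}
Let $\alpha_t=n-\Lambda_t-|A_t|$ and $\beta_t=n-\Lambda_t-|B_t|$.
We prove by induction that
\[
\alpha_t+\beta_t\ge0,\qquad \alpha_t\ge-d,\qquad\beta_t\ge-d .
\]
This is clear for $t=0$.
By symmetry, consider a round in which $V$ is the input side, and put $j=j_t$ and $\lambda=\log\binom dj$.
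The round deletes exactly $d$ inputs and at least $3j$ outputs, so
\[
\alpha_t-\alpha_{t-1}=d-\lambda\ge0,\qquad \beta_t-\beta_{t-1}\ge3j-\lambda\ge-d .
\]
The binomial theorem gives
\[
\binom dj2^{-3j/2}\le(1+2^{-3/2})^d\le2^{d/2}.
\]
Hence $2\lambda\le d+3j$, and the sum $\alpha+\beta$ does not decrease.
Finally, $|A_{t-1}|\ge|B_{t-1}|$ gives $\beta_{t-1}\ge\alpha_{t-1}$.
As their sum is nonnegative, $\beta_{t-1}\ge0$, and so $\beta_t\ge-d$.
\end{proof}

Let $\tau$ be the last round performed.
A \emph{cover} is a set of live vertices that meets every edge of the live graph after round $\tau$.

\begin{lemma}\label{le:cover}
There is a sequence of covers from $A_\tau$ to $B_\tau$ in which each step adds one output or removes one input, and each cover has size at most $\max\{|A_\tau|,|B_\tau|\}+h+2$.
Given access to the live graph, membership in the $i$-th cover is decidable with $\mathcal O(\log^2n)$ bits.
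\end{lemma}

\begin{proof}
Put $a=|A_\tau|$ and $b=|B_\tau|$.
Suppose first that $a\ge b$, so fewer than $h$ live inputs are branching.
Form a multigraph $H$ on $B_\tau$ in which each live input of degree two is an edge and each live input of degree one is a loop.

List the components of $H$ that have at least as many edges as vertices first, and the others afterwards.
Within each group, order components by their least vertex.
Within a component, order vertices by their distance from the least vertex, breaking ties by index.
Every initial segment of a component is then connected.

Starting from $A_\tau$, add the outputs in this order.
Before the first addition and after each one, remove in index order the inputs whose live neighbors have all been added.
Every set obtained is a cover, and the last one is $B_\tau$.

Let $e_i$ count the non-branching live inputs whose live neighbors all lie among the first $i$ outputs, and put $f(i)=i-e_i$.
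After the $i$-th addition and the ensuing removals, the cover has size at most $a+f(i)$.
We have $f(0)\le0$ and $f(b)\le b-(a-h)\le h$.
From one component boundary to the next, $f$ does not increase in the first group and increases in the second.
So $f\le h$ at every boundary.
A connected segment with $k$ vertices spans at least $k-1$ edges, so $f\le h+1$ everywhere.
Allowing one more vertex at the moment of an addition gives the bound $a+h+2$.

If $b>a$, exchange the two sides in this construction and reverse the resulting sequence.
In both cases, two steps of the sequence can be compared by computing distances in $H$ and counting.
This takes $\mathcal O(\log^2n)$ bits, and so does finding the position of a step.
\end{proof}

\emph{Proof of Theorem~\ref{th:inplace}.}
Divide the memory into two zones.
The \emph{main zone} holds the payloads, followed by a data string.
The \emph{scratch zone} holds $T$, the headers, one payload and working space.
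The list and the headers occupy $\mathcal O((n/d)\log n)$ bits.

The sets $A_t$ and $B_t$ are never stored; we recompute them from the records.
Liveness after round $0$ is decided from $T$ with $\mathcal O(\log n)$ bits.
To decide liveness after round $t\ge1$, we find the members of $U$ one at a time from the header.
This requires a constant number of counters and recursive tests of liveness after round $t-1$.
Whether the $i$-th member of $U$ is marked is read from the payload by enumerating subsets of $\{1,\dots,d\}$.
Locating and decoding the payload takes $\mathcal O(d+\log n)$ bits and makes no recursive call, so this space is shared by all levels.
The recursion has depth at most $2n/d+1$ and therefore uses $\mathcal O((n/d)\log n+d)$ bits.

\emph{Forward stage.}
The data string is initially the vector of $Y$.
After round $t$ it lists the bits of $Y$ on $A_t$ in index order.
The position of a bit is found by counting live inputs.
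By (P2), the data string determines the marks of all live vertices.
So we can compute the next record in the scratch zone.
We then remove the bits of the deleted inputs, close the gaps, and insert the new payload in front of the data string.

\emph{Exchange stage.}
Follow the sequence of Lemma~\ref{le:cover}.
The data string holds the bit of $Y$ for each input in the current cover, followed by the bit of $Z$ for each output in it.
Just before an output is added, it lies outside the cover, so all its live neighbors lie inside.
By (P2), its bit is the disjunction of theirs.
At the end, the data string lists the bits of $Z$ on $B_\tau$.

\emph{Backward stage.}
For $t=\tau,\dots,1$, move the payload of round $t$ to the scratch zone and close the gap.
Insert the bits of $Z$ on $B_{t-1}\setminus B_t$, which are known by (P1), and discard the record.
Finally insert a $1$ for every output outside $B_0$.
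The result is the vector of $Z$.

Each insertion or removal is a shift inside the main zone.
Rounding the payload lengths costs at most $2n/d$ bits.
By Lemmas~\ref{le:slack} and~\ref{le:cover}, the main zone never exceeds $n+d+2n/d+h+2$ bits.
Adding the scratch zone gives the stated bound.\hfill$\blacksquare$

\subsection{Verification for strong $K$-step opacity}

Let $L$ denote the length of the input $(G,K)$.

\begin{theorem}\label{th:upper}
There is a nondeterministic machine that accepts $(G,K)$ if and only if $G$ is not $K$-SSO, and uses
\[
\max\{n,\ r+\log(K+1)\}+\mathcal O(n^{3/4}\log^2n+\log L)
\]
bits.
For $K=\infty$, the maximum is replaced by $n$.
\end{theorem}

\begin{proof}
Algorithm~\ref{algo} guesses the words $v$ and $w$ of~\eqref{eq:crit} one event at a time, together with a run from $x$ with observation $w$.
So it has an accepting computation exactly when $G$ is not $K$-SSO.

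The tests $x'\in E(\epsilon)$, $x'\in\Delta(\{x\},\sigma)$ and $x'\in\tilde\Delta(\{x\},\sigma)$ are reachability questions in graphs with at most $2n$ vertices.
Each takes $\mathcal O(\log^2n+\log L)$ bits.
Thus Theorem~\ref{th:inplace} applies to both updates of $Y$.
In line~2, the vector has $n$ bits and there is no counter.
In line~3, it is shortened to the $r$ non-secret positions, and the counter takes another $\lceil\log(K+1)\rceil$ bits.
The counter is omitted when $K=\infty$.
\end{proof}

\begin{algorithm}
\caption{Detection of a violation of $K$-SSO}\label{algo}
\begin{algorithmic}[1]
\STATE $Y\gets E(\epsilon)$
\STATE Any number of times, guess $\sigma\in\Sigma_o$ and replace $Y$ by $\Delta(Y,\sigma)$ in place
\STATE Guess $x\in Y\cap X_S$; set $Y\gets Y\cap X_{NS}$ and $k\gets0$
\WHILE{$Y\ne\emptyset$}
\STATE Reject if $k=K$
\STATE Guess $\sigma\in\Sigma_o$ and $x'\in\Delta(\{x\},\sigma)$
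\STATE Replace $Y$ by $\tilde\Delta(Y,\sigma)$ in place
\STATE $x\gets x'$; $k\gets k+1$
\ENDWHILE
\STATE Accept (a guess from an empty set rejects)
\end{algorithmic}
\end{algorithm}

\begin{remark}
If $\log L=o(n)$, the bound is $n+o(n)$ for every fixed $K$, for $K=\infty$, and for all $K\le2^{|X_S|}$.
The guesses serve only to find the violation; each update is deterministic.
The update saves memory at the expense of time, since its recursion is not polynomially bounded.
\end{remark}

\begin{example}
Let $n\ge3$, and let an event lead from each state to all other states.
If one computes output bits and discards an input bit only when its neighbors are done, then $2n-1$ bits are held before the first discard.
Now take $Y=\{1,2\}$ and apply Theorem~\ref{th:inplace}.
Round $0$ records only input $1$.
Every output except $1$ is its neighbor, and output $1$ has at least $d$ neighbors outside $\Gamma(T)$, so all outputs are deleted.
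The exchange stage discards the input bits, and the backward stage writes the vector of $X$ in their place.
\end{example}

A deterministic saving, valid for all $K$, follows from the method of Barnes, Buss, Ruzzo and Schieber~\cite{BBRS}.
We repeat their argument because we need distances as well as reachability.

\begin{proposition}\label{pr:det}
For every $K$, $K$-SSO can be decided deterministically in time $2^{\mathcal O(n)}L^{\mathcal O(1)}$ with $2^{n-\Omega(\sqrt n)}+\mathcal O(\log L)$ bits.
\end{proposition}

\begin{proof}
Consider a digraph with $N$ vertices.
Put $j=\lceil\sqrt{\log N}\rceil$ and $R=2^j$, and split the vertices into $R$ classes of size at most $\lceil N/R\rceil$.
Given a subset of one class and $i\le R$, we can find the vertices of any class within distance $i$ of it.
For $i\ge2$, loop over a middle class and recurse with $\lceil i/2\rceil$ and $\lfloor i/2\rfloor$.
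This makes $\mathcal O((2R)^j)=N^{\mathcal O(1)}$ calls and stores $\mathcal O(j)$ class vectors.
So distances up to $R$ are computable.

For an offset $o\in\{1,\dots,R\}$, store the source and then the vertices at distances $o,o+R,o+2R,\dots$, each with its distance.
Suppose the levels up to $D$ are stored.
For a vertex $u$, minimize the stored distance of $u'$ plus the distance from $u'$ to $u$, over stored $u'$ for which the latter is at most $R$.
The result is never below the true distance of $u$, and equals it if that distance is at most $D+R$.
This yields the next level and, once a level is empty, every distance.
Abandon an offset if more than $N/R+1$ vertices must be stored; some offset succeeds.
Distances are thus computable in time $N^{\mathcal O(1)}$ with $N2^{-\Omega(\sqrt{\log N})}$ bits.

Applied to the graph $Y\to\Delta(Y,\sigma)$ on $2^X$, this decides which sets are estimates.
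Apply it again to the graph on $X\times2^{X_{NS}}$ with edges $(x,Y)\to(x',\tilde\Delta(Y,\sigma))$ for $x'\in\Delta(\{x\},\sigma)$.
Add a source joined to all $(x,E(v)\cap X_{NS})$ with $x\in E(v)\cap X_S$, and a sink entered from all $(x,\emptyset)$.
An edge from the source is tested by looping over subsets of $X$ and calling the first application.
By~\eqref{eq:crit}, $K$-SSO fails exactly when the sink is reachable in at most $K+2$ steps.
Here $N\le n2^n+2$.
\end{proof}

\subsection{A matching lower bound}

We now simulate a machine by a system, spending asymptotically one state per bit of memory.

A \emph{program} has $S$ Boolean variables, initially $0$, and $p$ labels, one of which is the start.
Each label carries an instruction of one of three kinds.
\begin{itemize}
\item $\mathsf{swap}(i,e,q_0,q_1)$ writes $e$ in variable $i$ and jumps to $q_a$, where the \emph{outcome} $a$ is the old value.
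\item $\mathsf{choose}(q_0,q_1)$ picks an outcome $a\in\{0,1\}$ freely and jumps to $q_a$.
\item $\mathsf{halt}$ stops.
\end{itemize}
We require a single halt label, reached only with all variables equal to $0$.
The program \emph{accepts} if some computation halts.

\begin{lemma}\label{le:prog}
Fix a nondeterministic machine $M$.
From $z$ and $S\ge1$ one can construct, with $\mathcal O(\log(|z|+S))$ bits, a program that accepts if and only if $M$ accepts $z$ within $S$ bits.
It has $S+\mathcal O(\log(|z|+S))$ variables and $\mathcal O(|z|+S)$ labels.
\end{lemma}

\begin{proof}
Use $S$ variables for the work tape and a binary register for each head position.
The control state and the scanned symbols are kept in the label.
A variable is read by overwriting and restoring it.
To access the cell under a head, branch on the bits of its register.
This tree has $\mathcal O(|z|+S)$ labels, and for an input head its leaves know the symbols of $z$.
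Moving and comparing heads takes logarithmically many labels.
If $M$ rejects or leaves the $S$ cells, the program loops.
If $M$ accepts, the program clears all variables and halts.
\end{proof}

\begin{lemma}\label{le:nfa}
From a program with $S\ge4$ variables and $p$ labels one can construct, with $\mathcal O(\log(pS))$ bits, an NFA that is non-universal if and only if the program accepts.
The NFA can be chosen to have either
\begin{itemize}
\item[(a)] $\mathcal O(pS)$ events and $S+\mathcal O(\log(pS))$ states, or
\item[(b)] two events and a number of states at most
\[
S+\mathcal O\Big(\frac{S\log\log S}{\log S}+\sqrt p\,\log(pS)\Big).
\]
\end{itemize}
\end{lemma}

Both automata have a \emph{trap} state with a self-loop on every event.
A word that is not generated must keep every run out of the trap.
This lets the automaton check that a state is absent from the reached set, but not that a state is present.
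We make up for this by controlling the number of ones, as in codes for one-sided errors~\cite{Be}.

\emph{Proof of (a).}
Take data states $y_1,\dots,y_S$.
Write each pair $(q,k)$, consisting of a label and an integer $0\le k\le S$, in binary.
Take two control states for each bit position, and let $C(q,k)$ contain one of the two according to the bit.
None of these sets contains another.
The initial set is $C(q,0)$ for the start label $q$.

For each non-halt label $q$, each $k$ and each outcome $a$, put $k'=k-a+e$ if $q$ is a swap writing $e$ in variable $i$, and $k'=k$ otherwise.
If $0\le k'\le S$, there is an event $(q,k,a)$ with the following transitions.
\begin{itemize}
\item Control states outside $C(q,k)$ go to the trap.
\item States of $C(q,k)$ go to all of $C(q_a,k')$, and also to $y_i$ if $q$ is a swap with $e=1$.
\item If $q$ is a swap, $y_i$ goes to the trap when $a=0$ and has no transition when $a=1$.
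All other data states have a self-loop.
\end{itemize}
One further event, $\mathsf{end}$, has no transition from $C(\mathsf{halt},0)$ and sends all other states to the trap.

A halting computation, with $k$ counting the variables equal to $1$, gives a word whose extension by $\mathsf{end}$ is not generated.
Conversely, consider a word that is not generated.
Before its first $\mathsf{end}$, the reached set has the form $C(q,k)\cup D$ with $D$ a set of data states, and each event must name the present pair $(q,k)$.
In particular, $\mathsf{end}$ must occur.
The number $|D|-k$ starts at $0$.
It increases by one when a swap claims outcome $1$ although $y_i\notin D$, and is otherwise unchanged.
At $\mathsf{end}$ we must have $q=\mathsf{halt}$, $k=0$ and $D=\emptyset$.
So every claimed outcome was correct, and the word describes a halting computation.\hfill$\blacksquare$

\emph{Proof of (b).}
The events are $0$ and $1$.
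For a bit string $u$, let $\overline u$ be obtained by the substitutions $0\mapsto01$ and $1\mapsto10$.

\emph{Transcripts.}
Put $\ell=\lceil\frac12\log S\rceil$, and arrange the variables, padded with zeros, in $R=\lceil S/\ell\rceil$ rows of length $\ell$.
Let $b$ be least with $\binom b{\lfloor b/2\rfloor}\ge2^\ell$, so that $b=\ell+\mathcal O(\log\ell)$.
Let $\phi$ map the row contents, in lexicographic order, to the first $2^\ell$ words of length $b$ with $\lfloor b/2\rfloor$ ones.

Add a dummy label whose two successors are the start label.
Write each label as two halves of $g=\lceil\frac12\log(p+1)\rceil$ bits.
Consider step $t\ge0$ of a computation.
Let $q'q''$ and $a$ be the label and outcome of the previous step; for $t=0$, use the dummy label and $a=0$.
Together they determine the present instruction.
\emph{Frame $t$} is the concatenation of the following \emph{fields}, in which numbers and commands are written in binary with fixed width.
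\begin{enumerate}
\item $\overline{aq'}$.
\item $\overline{q''}$.
\item $\overline\rho$, where $\rho$ is the row addressed by the present instruction, or $1$ if it is not a swap.
\item $\overline\kappa$, where the \emph{command} $\kappa$ is $\mathsf{choose}$, $\mathsf{halt}$, or the column and value written by a swap.
\item For each row $i=1,\dots,R$, one field $\overline{f_1f_2}\,\phi(u_i)$.
Here $u_i$ is the content of the row before step $t$, the flag $f_1$ indicates $i=\rho$, and the flag $f_2$ indicates $i=R$.
\end{enumerate}
A frame with command $\mathsf{halt}$ ends after its fourth field.
All other frames have the same length
\[
F=R(b+4)+\mathcal O(\log(pS)).
\]
The \emph{transcript} of a computation is the concatenation of its frames.
A value of a field is \emph{legal} if it has the displayed form, with arbitrary bits $a,q',q'',f_1,f_2$ and an arbitrary row number, command or row content.
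All legal values of a given field have the same length and the same number of ones.

\emph{The delay line.}
There are states $y_1,\dots,y_F$.
For $j\ge2$, state $y_j$ goes to $y_{j-1}$ on both events.
State $y_1$ goes to the trap on $0$ and has no transition on $1$.
Giving a transition the extra target $y_j$ thus \emph{requests} that the $j$-th following event be $1$.
A violated request leads to the trap.

\emph{The controller.}
The controller is deterministic apart from its requests and the branches described next.
It remembers the type of the present field and the prefix of the field read so far.
While reading rows, it also remembers the command and one bit.
If the prefix cannot be extended to a legal value, it goes to the trap.
On the last event of a field it acts as follows.
\begin{itemize}
\item After field 1 it knows $a$ and $q'$.
Each $q''$ for which $q'q''$ is a non-halt label determines the present label.
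This fixes fields 3 and 4, and the two label halves in the next frame.
For each $1$ in these places, at distance $j$ from the end of field 2, the automaton branches to a state $(\overline{q''},j)$.
A state $(u,j)$ reads exactly the word $u$, passing through the states $(u',j)$ for its nonempty suffixes $u'$, and then enters $y_j$.
It has no transition on a mismatch.
\item After field 3 it requests the ones in the flags of all rows of this frame.
\item After field 4 it stores the command.
If the command is $\mathsf{halt}$, the controller has no next state.
\item After a row it decodes the content.
If $f_1=1$ and the command is a swap, it stores the old bit and performs the write.
It requests the ones of $\phi$ of the resulting content in the same row of the next frame.
If $f_2=1$, it returns to field 1 and, when the command is a swap, requests the $1$ in the code of the stored outcome.
\end{itemize}
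All request distances are at most $F$.
The initial states are the start of the controller and the states $y_j$ requesting the ones of frame $0$.

\emph{Size.}
The controller has $\mathcal O(2^g+R+\ell2^b)$ states.
Only $\mathcal O(\log(pS))$ distances $j$ occur in the states $(u,j)$, so there are $\mathcal O(2^g\log(pS))$ such states.
We have $2^g=\mathcal O(\sqrt p)$, $\ell2^b=\sqrt S(\log S)^{\mathcal O(1)}$ and $R(b+4)=S+\mathcal O(S\log\ell/\ell)$.
This gives the stated size.
State names and transitions are computable with $\mathcal O(\log(pS))$ bits.

\emph{Correctness.}
Let $u$ be a prefix of a transcript that ends at a field boundary.
Induction over the fields, using the rules above, gives three facts.
\begin{itemize}
\item[(i)] The trap has not been reached.
The controller is at the start of the next field, unless $u$ ends with $\mathsf{halt}$.
\item[(ii)] Every request made so far is met by every transcript extending $u$, if its position lies in that transcript.
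\item[(iii)] Every $1$ of the next field has been requested, except the one in the outcome of a $\mathsf{choose}$.
\end{itemize}
If $u$ is a halting transcript, only delay states remain after it, and $u1^F$ is not generated.

Conversely, suppose that $w$ is not generated.
Let $u$ be its longest prefix that is a prefix of a transcript ending at a field boundary.
Suppose that $u$ does not end with $\mathsf{halt}$.
By (i), the controller is present after $u$.
It must eventually disappear without entering the trap, so $w$ continues with a complete legal field.
This field meets all requests, since otherwise the trap would be reached.
By (iii) and the fixed number of ones, it equals the next field of a transcript extending $u$.
In the exceptional case, the label bits are still forced and either outcome is possible.
This contradicts the choice of $u$.
Hence $u$ is a halting transcript.\hfill$\blacksquare$

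Given an NFA $\mathcal N$, form a system $G_{\mathcal N}$ as follows.
Declare all its events observable and all its states non-secret, and add one secret initial state with a self-loop on every event.
For every $K\in\mathbb N\cup\{\infty\}$,
\begin{equation}\label{eq:univ}
G_{\mathcal N}\text{ is }K\text{-SSO}\iff\mathcal N\text{ is universal}.
\end{equation}
Indeed, a universal $\mathcal N$ supplies a non-secret run for every observation.
A word $v$ not generated by $\mathcal N$ satisfies~\eqref{eq:crit} with $w=\epsilon$.

\begin{theorem}\label{th:lower}
Fix $K\in\mathbb N\cup\{\infty\}$ and $\varepsilon\in(0,1)$.
Consider systems with two events, both observable, and one secret state.
No nondeterministic machine recognizes those that are not $K$-SSO using $(1-\varepsilon)n+\mathcal O(1)$ bits.
\end{theorem}

\begin{proof}
We follow the standard translation method for refined space classes; compare~\cite{Se,We}.
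Suppose that such a machine $W$ exists, and take $\varepsilon$ rational.
For rational $c>0$, let $\mathcal C(c)$ be the class of languages of nondeterministic machines that use $\lceil c|z|\rceil$ bits on all sufficiently long inputs $z$.

Take a language in $\mathcal C(c)$ and a long input $z$ of length $m$.
Lemmas~\ref{le:prog} and~\ref{le:nfa}(b), together with~\eqref{eq:univ}, give a system with at most $cm+o(m)$ states that is not $K$-SSO exactly when $z$ is in the language.
Run $W$ on this system, recomputing each symbol of its description when needed.
This takes $(1-\varepsilon)cm+o(m)$ bits.
Short inputs are handled by the finite control.
Therefore $\mathcal C(c)\subseteq\mathcal C((1-\varepsilon/2)c)$.
Iterating finitely often gives $\mathcal C(c)\subseteq\mathcal C(1)$ for every $c$.

Fix a self-delimiting binary description $\langle M\rangle$ of machines.
Let $D$ consist of the words $z=\langle M\rangle1^j$ such that $M$ has at most $|z|/\lceil\log(|z|+2)\rceil$ heads and does not accept $z$ within $|z|$ bits.
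Direct simulation puts the complement of $D$ in nondeterministic linear space.
By~\cite{Im,Sz}, $D\in\mathcal C(c)$ for some $c$, and so $D\in\mathcal C(1)$.
Let $M$ witness this.
For $z=\langle M\rangle1^j$ with $j$ large, $z\in D$ if and only if $M$ accepts $z$ within $|z|$ bits.
By the definition of $D$, this holds if and only if $z\notin D$, a contradiction.
\end{proof}

\begin{corollary}
Fix $K\in\mathbb N\cup\{\infty\}$ and an event set with at least two observable events.
The infimum of the constants $c$ for which violations of $K$-SSO can be recognized nondeterministically with $cn+\mathcal O(1)$ bits is exactly $1$.
\end{corollary}

\begin{proof}
Here $L$ is polynomial in $n$.
Apply Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\subsection{The base of the running time}

Because both reductions preserve the leading constant of the memory, they also preserve the base of an exponential time bound.

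\begin{theorem}\label{th:time}
Fix $c\ge1$ and $K_0\in\mathbb N\cup\{\infty\}$.
The following statements are equivalent, where the polynomial factors may depend on $c'$ and $M$.
\begin{itemize}
\item[(i)] For every $c'>c$, $K$-SSO, with $K$ given in unary or equal to $\infty$, is decidable deterministically in time $(c')^nL^{\mathcal O(1)}$.
\item[(ii)] The same holds for $K=K_0$ and systems with one secret state and no unobservable events.
\item[(iii)] For every $c'>c$ and every nondeterministic machine $M$, one can decide deterministically in time $(c')^S(|z|+S)^{\mathcal O(1)}$ whether $M$ accepts $z$ within $S$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (ii) is a special case of (i).

Assume (ii).
Lemmas~\ref{le:prog} and~\ref{le:nfa}(a), together with~\eqref{eq:univ}, produce in polynomial time a system with $S+\mathcal O(\log(|z|+S))$ states that fails to be $K_0$-SSO exactly when $M$ accepts $z$ within $S$ bits.
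The logarithmic term contributes only a polynomial factor, which gives (iii).

Assume (iii), and choose $c<c''<c'$.
For unary $K$ we have $\log(K+1)=\mathcal O(\log L)$.
So the machine of Theorem~\ref{th:upper} uses $S=n+\mathcal O(n^{3/4}\log^2n+\log L)$ bits.
Simulating it takes time $(c'')^SL^{\mathcal O(1)}\le(c')^nL^{\mathcal O(1)}$, which gives (i).
\end{proof}

\begin{corollary}\label{cor:two}
Fix $K\in\mathbb N\cup\{\infty\}$, $c>1$ and $\gamma\in(0,1]$.
Suppose that $K$-SSO is decidable in time $\mathcal O(c^n)$ for systems with two events, both observable, and one secret state.
Then, for every nondeterministic machine, acceptance within $S$ bits of inputs of length at most $S^{2-\gamma}$ is decidable in time $c^{S+o(S)}$.
\end{corollary}

\begin{proof}
The program of Lemma~\ref{le:prog} has $\mathcal O(S^{2-\gamma})$ labels.
Hence Lemma~\ref{le:nfa}(b) and~\eqref{eq:univ} give a system with at most $S+o(S)$ states.
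\end{proof}

\begin{remark}
Since $0$-SSO is current-state opacity, these bounds apply to the problem studied in~\cite{BMO}.
The reduction there uses two states per variable, a growing alphabet and satisfiability as its source.
Corollary~\ref{cor:two} uses asymptotically one state per bit and two events, and starts from an arbitrary space-bounded computation on an input of the stated length.
\end{remark}

\section{Concluding remarks}\label{sec4}

We showed that the reachability criterion of~\cite{HZL} can be evaluated in place.
For fixed $K$ and a fixed event set with at least two observable events, this gives the optimal leading constant for the nondeterministic space needed to detect a violation.
For unary $K$, the best base of the deterministic running time is that of general space-bounded nondeterministic computation.
Whether this common base is below $2$ is not decided here.

Two further questions remain.
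When $K$ is finite but exponentially large, the step counter can raise the bound of Theorem~\ref{th:upper} above $n+o(n)$, and we do not know whether this is necessary.
We also do not know whether an estimate can be updated with $n+o(n)$ bits in polynomial time.

\end{document}
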